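\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\title{Relaxed Randomized Kaczmarz: Exact Optimal Rates,\\ Probabilities and Relaxation Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the randomized Kaczmarz method for consistent linear systems and determine the row probabilities and relaxation parameters that make the mean squared error decay fastest. We obtain three results: (a) for every system, the best rate of any rule with i.i.d.\ steps is exactly $1-4/K$, where $K$ is the minimum of an explicit convex function of the row weights, and every optimal rule is given in closed form by a minimizer; (b) if the least-squares objective is prescribed, the best rate depends only on its spectrum, and under an explicit spectral condition no step-size schedule or time-varying importance sampling improves it; (c) for large $m\times d$ Gaussian systems a single relaxation parameter is asymptotically optimal, and we compute it. The value $1+d/m$, whose optimality was left open by Strohmer and Vershynin, is correct to first order in $d/m$ but always too small. Results (a) and (b) also apply to randomized Gauss--Seidel and to pairwise gossip.
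\end{abstract}

\section{Introduction}

The randomized Kaczmarz method solves a linear system by drawing one equation at a time and moving towards its hyperplane. Its user has two choices to make: how often each equation is drawn, and how far to move relative to the orthogonal projection. The second quantity is the \emph{relaxation parameter} $\omega$.

Both choices have been debated since the work of \citet{SV}. They draw rows proportionally to their squared norms, and \citet{CHJ} pointed out that this cannot be optimal in general, since rescaling an equation does not move its hyperplane. Relaxation appears among the open problems of \citet{SV}. They report that $\omega=1+d/m$ works well on $m\times d$ Gaussian matrices, without a proof of improvement or of optimality. The usual one-step analysis cannot decide the matter, because its bound is proportional to $\omega(2-\omega)$ and always recommends $\omega=1$.

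In this paper we optimize the true rate over both choices at once. The starting point is an idea of \citet{DB}, who study averaged least-mean-squares through a self-adjoint operator on symmetric matrices. Importance sampling preserves the second moments of the data and changes only the fourth-moment part of this operator. Jensen's inequality bounds that part from below by second moments, and a suitable sampling distribution turns the bound into an equality. They apply this to the identity matrix, and obtain the largest stable step-size. We apply it to the leading eigenmatrix of the operator. That matrix depends in turn on the sampling distribution, but the resulting fixed-point problem has an explicit solution.

Our contributions are the following:
\begin{itemize}
\item[--] In Section~\ref{sec:opt}, we give the optimal rate of every system and describe all rules that attain it. The competing rules may use row-dependent, random, negative or arbitrarily large relaxation parameters. In Section~\ref{sec:compare}, we deduce that relaxation is strictly useful unless the rows can be reweighted into a tight frame, and that it asymptotically halves the number of iterations on ill-conditioned systems.
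\item[--] In Sections~\ref{sec:fixed} and~\ref{sec:time}, we solve the same problem for a prescribed least-squares objective, and give a condition under which the solution is also optimal among time-varying rules.
\item[--] In Section~\ref{sec:gauss}, we compute the optimal relaxation for Gaussian systems and compare it with $1+d/m$.
\end{itemize}

\subsection{Problem setup}

Let $a_1,\dots,a_m$ be unit vectors that span $\R^d$, and let $x^*$ solve $a_i^Tx^*=b_i$ for all $i$. A \emph{rule} is the distribution of a pair $(J,\omega)\in\{1,\dots,m\}\times\R$ with $\E[\omega^2]<\infty$. From independent copies $(J_n,\omega_n)$ of this pair, the method computes
\[
x_n=x_{n-1}+\omega_n\,(b_{J_n}-a_{J_n}^Tx_{n-1})\,a_{J_n}.
\]
We write $Z=\omega\,a_Ja_J^T$ and $H=\E[Z]$. The error $\eta_n=x_n-x^*$ satisfies $\eta_n=(I-Z_n)\eta_{n-1}$. The performance of the rule is measured by
\[
e_n=\sup_{\|\eta_0\|=1}\E\|\eta_n\|^2
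\qquad\text{and}\qquad
\rho=\lim_{n\to\infty}e_n^{1/n}.
\]
We call $\rho$ the \emph{rate}, and we look for its infimum $\rho_*$ over all rules. A rule is \emph{unrelaxed} if $\omega=1$ almost surely.

\subsection{Related work}

\textbf{Choice of probabilities.}
For an unrelaxed rule with probabilities $p_i$, the argument of \citet{SV} gives $1-\rho\ge\lambda_{\min}(\sum_ip_ia_ia_i^T)$. The best value of this bound,
\begin{equation}\label{eq:lstar}
\lambda_*=\max_p\ \lambda_{\min}\Big(\sum_ip_ia_ia_i^T\Big)\le\frac1d,
\end{equation}
is a semidefinite program, studied by \citet{Boyd} for gossip and by \citet{Dai} and \citet{GR} for linear systems. \citet{AWL} express the exact mean squared error through a $d^2\times d^2$ matrix, and minimize its largest eigenvalue numerically over the probabilities of unrelaxed rules. We show that freeing the relaxation parameters gives a problem with a closed-form solution in terms of $d\times d$ matrices, and in general a strictly better rate.

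\textbf{Choice of relaxation.}
For cyclic sweeps on consistently ordered matrices, the optimal parameter is due to \citet{Young}. For random sweeps, the closest work is that of \citet{Ent}. They use Perron--Frobenius theory to bound $\rho$ for given probabilities and a common $\omega$, which explains why $\omega>1$ can help. This addresses the question of improvement raised by \citet{SV}. We address the question of optimality, which also requires a matching lower bound for every rule.

\textbf{Exact second-moment analyses.}
\citet{Paq} derive a Volterra equation for stochastic gradient descent on random matrices, in the limit $d\to\infty$ with $n/d$ fixed. They obtain from it a critical step-size and a decay exponent. Up to normalization, this exponent is the function $R$ of Section~\ref{sec:gauss}, and we do not claim that formula as new. We prove that it also describes the limit in which $n\to\infty$ first, and that its maximum cannot be beaten by other rules. \citet{VKY} work with an approximate closure of the fourth moments in terms of the spectrum. Our rules make a closure of this type exact on the leading eigenmatrix, for arbitrary rows. Finally, \citet{Liu} finds the optimal mean-square growth of products of unbiased low-rank approximations of a matrix. In that problem the random factors are not tied to prescribed rows.

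\section{Linear algebra prerequisites}

We denote by $\|\cdot\|$ the Euclidean and operator norms, and equip symmetric matrices with the inner product $\langle S,S'\rangle=\Tr(SS')$ and the Frobenius norm $\|\cdot\|_F$. A rule defines the operator
\[
\Phi(S)=\E[(I-Z)S(I-Z)]=S-HS-SH+\E[ZSZ].
\]
This is the operator $I-\gamma T$ of \citet{DB}. It is self-adjoint, it preserves the semidefinite order, and $\E[\eta_n^TS\eta_n]=\eta_0^T\Phi^n(S)\eta_0$. The following facts are standard, and a proof is included in the Appendix.

\begin{lemma}\label{lem:phi}
The rate $\rho$ is the largest eigenvalue of $\Phi$, and $\rho^n\le e_n\le\sqrt d\,\rho^n$ for all $n$. Moreover,
\begin{equation}\label{eq:ray}
1-\rho=\min_{S\succeq0,\ \|S\|_F=1}\E\big[2\Tr(ZS^2)-\Tr(ZSZS)\big].
\end{equation}
If $S\succ0$, then $\Phi(S)\preceq cS$ implies $\rho\le c$, and $\Phi(S)\succeq cS$ implies $\rho\ge c$.
\end{lemma}

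For $Z=\omega aa^T$, the bracket in \eqref{eq:ray} equals $2\omega\|Sa\|^2-\omega^2(a^TSa)^2$. Taking for $S$ the projector on a bottom eigenvector of $H$ gives
\begin{equation}\label{eq:mean}
1-\rho\le2\lambda_{\min}(H).
\end{equation}

For weights $w\in\R_+^m$, let $G_w=\sum_iw_ia_ia_i^T$. On the convex set $\mathcal W=\{w\in\R_+^m:G_w\succ I\}$ we define
\[
B_w=(G_w-I)^{-1},\qquad A_w=I+B_w,\qquad F(w)=\Tr\big[G_w^2(G_w-I)^{-1}\big].
\]
The index $w$ is omitted when there is no ambiguity. The three matrices commute, and
\begin{equation}\label{eq:id}
GB=A,\qquad GA=G+A,\qquad F(w)=\Tr(GA)=\sum_iw_i+d+\Tr B.
\end{equation}
The last expression shows that $F$ is convex and has compact sublevel sets. Since $g^2/(g-1)\ge4$ for $g>1$, we have $F(w)\ge4d$, with equality exactly when $G=2I$.

\section{Main results}

We first introduce a family of rules whose error can be computed exactly, and then show that it contains the optimum. All proofs are in the Appendix.

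\subsection{Exactly solvable rules}

For $w\in\mathcal W$, let $\mathcal R_w$ be the rule that draws row $i$ with probability $p_i$ and uses the relaxation $\omega_i$, where
\begin{equation}\label{eq:rule}
p_i=\frac{w_i\,a_i^TA_wa_i}{F(w)},\qquad
\omega_i=\frac{2}{a_i^TA_wa_i}=\frac{2}{1+a_i^TB_wa_i}.
\end{equation}
The $p_i$ sum to one by \eqref{eq:id}.

\begin{lemma}\label{lem:exact}
The rule $\mathcal R_w$ has mean $H=2G_w/F(w)$ and rate $\rho=1-4/F(w)$. For all $n$ and $\eta_0$,
\[
\E[\eta_n^TA_w\eta_n]=\rho^n\,\eta_0^TA_w\eta_0 .
\]
If the system is inconsistent and $x^*$ denotes the minimizer of $f_w(x)=\sum_iw_i(a_i^Tx-b_i)^2$, the same identity holds with the additional term $(1-\rho^n)f_w(x^*)$ on the right.
\end{lemma}

When $w$ tends to infinity along a ray, $A_w\to I$. The probabilities become proportional to $w_i$ and all $\omega_i$ tend to $2$. This limit is the squared-norm sampling of \citet{DB} at their maximal step-size, where the rate equals one.

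\subsection{Optimal rule}\label{sec:opt}

\begin{thm}[Optimal probabilities and relaxation]\label{thm:opt}
Let $K=\min_{w\in\mathcal W}F(w)$. Then
\[
\rho_*=1-\frac4K,
\qquad\text{and}\qquad
K=\max\big\{\|I+B\|_F^2:\ B\succeq0,\ \|Ba_i\|\le1\text{ for all }i\big\}.
\]
A rule has rate $\rho_*$ if and only if it equals $\mathcal R_w$ for some minimizer $w$ of $F$. For such a rule, $1\le\omega_i<2$ for all $i$.
\end{thm}

The statement has a non-asymptotic form. By Lemma~\ref{lem:phi}, every rule has $e_n\ge\rho_*^n$ for all $n$, whereas an optimal rule has $e_n\le\sqrt d\,\rho_*^n$. The theorem also shows that an optimal rule never under-relaxes, never leaves the interval $(0,2)$, and never randomizes the relaxation of a given row.

Minimizing $F$ is a semidefinite program with one constraint of size $2d$: minimize $\sum_iw_i+d+\Tr Y$ subject to $w\ge0$ and $\left(\begin{smallmatrix}G_w-I&I\\ I&Y\end{smallmatrix}\right)\succeq0$. Like \eqref{eq:lstar}, it costs more than solving a single system. It does not involve $b$, so its solution can be reused for all right-hand sides.

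\subsection{Comparing with unrelaxed rules}\label{sec:compare}

\begin{cor}\label{cor}
Let $\rho_1$ be the smallest rate of an unrelaxed rule. Then
\[
\frac{4\lambda_*}{(1+\sqrt{d\lambda_*})^2}\ \le\ 1-\rho_*\ \le\ 2(1-\rho_1)\ \le\ 4\lambda_* .
\]
Furthermore, $\rho_*=\rho_1$ if and only if $\lambda_*=1/d$.
\end{cor}

The case $\lambda_*=1/d$ is that of rows which can be reweighted into a tight frame. At the other extreme, when $d\lambda_*\to0$, the four quantities are asymptotically equal. The optimal rule is then twice as fast as the best unrelaxed rule, and four times as fast as the bound \eqref{eq:lstar}.

\subsection{Prescribed objective}\label{sec:fixed}

For inconsistent systems the weights determine the solution, so they are usually imposed. Fix $u\in\R_+^m$ such that $G_u$ has eigenvalues $\lambda_1,\dots,\lambda_d>0$. We call a rule \emph{unbiased for $u$} if $H$ is a real multiple of $G_u$. This class contains stochastic gradient descent on $f_u$ with any step-size and any importance sampling distribution.

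\begin{thm}[Optimal rate for a given objective]\label{thm:fixed}
The smallest rate of a rule that is unbiased for $u$ equals $1-4/K_u$, where
\[
K_u=\min_{0<\nu<\min_k\lambda_k}\ \frac1\nu\sum_{k=1}^d\frac{\lambda_k^2}{\lambda_k-\nu}.
\]
It is attained by $\mathcal R_{u/\nu}$ for the minimizing $\nu$.
\end{thm}

The rate of a given rule depends on the fourth moments of the rows. After optimization this dependence disappears, and two objectives with the same spectrum have exactly the same optimal rate.

\subsection{Time-varying rules}\label{sec:time}

Deterministic gradient descent on a quadratic can be accelerated by Chebyshev step-sizes, some of which are very long. We therefore allow the pairs $(J_n,\omega_n)$ to be independent with different distributions, and call such a sequence of rules a \emph{schedule}. The definition of $e_n$ is unchanged.

\begin{thm}[Optimality among schedules]\label{thm:time}
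Let $w=u/\nu$ be as in Theorem~\ref{thm:fixed}, and let $\Lambda=\max(\|G_w\|,\|A_w\|)$. Assume that $K_u\ge16\Lambda^4$, which holds in particular when $d\ge4\Lambda^4$. Then every schedule whose rules are all unbiased for $u$ satisfies
\[
e_n\ge(1-4/K_u)^n\qquad\text{for all }n.
\]
\end{thm}

No bound on the step-sizes is assumed. By Lemma~\ref{lem:exact}, the constant rule $\mathcal R_w$ has $e_n\le\Lambda(1-4/K_u)^n$. At every horizon, its error is thus within a factor $\Lambda$ of that of the best schedule.

Some assumption is necessary. Take two rows in $\R^2$ at a small angle $\theta$, draw them uniformly, and alternate $\omega=1$ and $\omega=1/\sin^2\theta$. After a projection on row $i$, a long step on the other row followed by a projection on row $i$ cancels the error. The three other outcomes do not increase it. The mean squared error is therefore multiplied by at most $3/4$ every two steps, whereas $1-\rho_*\le4\lambda_*=4\sin^2(\theta/2)$.

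\section{Gaussian systems}\label{sec:gauss}

Let $X\in\R^{m\times d}$ have independent standard normal entries and rows $X_i$. Put $a_i=X_i/\|X_i\|$ and $u_i=\|X_i\|^2/m$. We denote by $\rho(\omega)$ the rate of the method of \citet{SV}, which has $p_i\propto u_i$ and a constant relaxation $\omega\in(0,2)$. We let $d\to\infty$ with $d/m\to y\in(0,1)$.

With $\omega_c=2\sqrt y/(1-\sqrt y+y)$, define
\[
R(\omega)=
\begin{cases}
2\omega(1-\sqrt y)^2&\text{if }0<\omega\le\omega_c,\\[3pt]
\tfrac12\,\omega(2-\omega)\Big(1+y+\sqrt{(1+y)^2-8y/\omega}\Big)&\text{if }\omega_c<\omega<2.
\end{cases}
\]
Let $v_*$ be the unique solution in $(1,1/\sqrt y)$ of $(v-1)^2(1-yv)^2+yv^2=1$, and set
\begin{equation}\label{eq:omega}
\omega_*=\frac{2}{1+\sqrt{1-yv_*^2}}.
\end{equation}

\begin{thm}[Optimal relaxation for Gaussian systems]\label{thm:gauss}
All limits below are in probability.
\begin{itemize}
\item[(a)] For every $\omega\in(0,2)$, we have $d\,(1-\rho(\omega))\to R(\omega)$.
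\item[(b)] The unique maximizer of $R$ is $\omega_*$. For every $y\in(0,1)$, we have $\omega_*>1+y$ and $R(1)<R(1+y)<R(\omega_*)$. As $y\to0$, $\omega_*=1+y+O(y^2)$.
\item[(c)] The optimum over all rules satisfies $d\,(1-\rho_*)\to R(\omega_*)$.
\item[(d)] For every $\eps>0$, with probability tending to one, all schedules that are unbiased for $u$ satisfy $e_n\ge\big(1-(R(\omega_*)+\eps)/d\big)^n$ for all $n$.
\end{itemize}
\end{thm}

Part (c) shows that tuning the probabilities and relaxations row by row gains nothing to leading order. Part (d) covers, in particular, the probabilities of \citet{SV} combined with an arbitrary real sequence $(\omega_n)$. The table below evaluates the formulas. Its second column is the limit of the classical bound.

\begin{center}
\begin{tabular}{c|cccc|c}
$y$&$(1-\sqrt y)^2$&$R(1)$&$R(1+y)$&$R(\omega_*)$&$\omega_*$\\ \hline
$1/10$&0.468&0.870&0.888&0.889&1.123\\
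$1/3$&0.179&0.357&0.476&0.549&1.546\\
$1/2$&0.086&0.172&0.257&0.306&1.785
\end{tabular}
\end{center}

\section{Other iterations}

\textbf{Gauss--Seidel and gossip.}
Consider randomized successive over-relaxation for $Qx=b$, where $Q\succ0$. The vector $Q^{1/2}(x_n-x^*)$ follows our recursion, with $a_i$ the normalized columns of $Q^{1/2}$. Pairwise gossip on a connected graph is the case where the $a_i$ are the normalized incidence vectors of the edges, in the space orthogonal to the constants. Section 3 therefore gives the optimal probabilities and relaxations for both methods.

If a group of orthogonal matrices permutes the lines $\R a_i$ transitively, then $F$ is invariant under it, and by convexity it has a minimizer with equal weights. Uniform sampling is then optimal, $K$ is given by Theorem~\ref{thm:fixed} with $u=(1,\dots,1)$, and the optimal relaxation is $2m/(\nu K)$. This covers circulant systems and gossip on edge-transitive graphs.

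\textbf{Blocks and constrained relaxation.}
Lemma~\ref{lem:phi} only uses the symmetry of $Z$. Suppose that $Z$ must lie in a compact set $\mathcal Z$ of symmetric matrices, such as a family of block projectors. Then
\[
\max_{\text{laws on }\mathcal Z}(1-\rho)=\min_{P\succeq0,\ \Tr P=1}\ \max_{Z\in\mathcal Z}\ \big[2\Tr(ZP)-\Tr(ZP^{1/2}ZP^{1/2})\big].
\]
To see this, put $P=S^2$ in \eqref{eq:ray}. The map $P\mapsto\Tr(ZP^{1/2}ZP^{1/2})$ is concave for symmetric $Z$ \citep{WY}. The expected bracket is therefore continuous, convex in $P$ and linear in the law, and the minimax theorem applies. The optimal rate is again a convex problem in one $d\times d$ matrix, although the closed form \eqref{eq:rule} is lost.

\section{Conclusion}

We have determined the fastest randomized Kaczmarz rule with i.i.d.\ steps for an arbitrary system. It samples and over-relaxes each row according to the quadratic form that the iteration contracts most slowly. For Gaussian systems, the single parameter \eqref{eq:omega} attains the same rate to leading order.

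Our lower bounds concern the mean squared error under independent draws. They do not apply to reshuffling, greedy selection or momentum. Theorem~\ref{thm:time} also requires the objective to stay fixed, so it does not cover relaxations that depend jointly on the row and on time in an arbitrary way. We do not know whether such relaxations can improve on $\omega_*$ for Gaussian systems.

\section*{Appendix}

We prove the two lemmas first, and then the theorems in the order in which they are stated.

\subsection*{Proof of the lemmas}

\subsubsection*{Proof of Lemma~\ref{lem:phi}}

Let $r$ be the spectral radius of $\Phi$, and note that $e_n=\|\Phi^n(I)\|$. Self-adjointness gives $e_n\le\|\Phi^n(I)\|_F\le\sqrt d\,r^n$. Since $-\|S\|I\preceq S\preceq\|S\|I$ and $\Phi$ preserves the order, we have $\|\Phi^n(S)\|\le e_n\|S\|$. Applying this to an eigenmatrix gives $r^n\le e_n$. Hence $\rho=r$.

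Split a symmetric matrix into positive and negative parts, $S=S_+-S_-$, and let $|S|=S_++S_-$. The four numbers $\langle S_\pm,\Phi(S_\pm)\rangle$ are nonnegative, so $|\langle S,\Phi(S)\rangle|\le\langle|S|,\Phi(|S|)\rangle$. The matrices $S$ and $|S|$ have the same Frobenius norm. Thus $r$ is the largest eigenvalue, and the Rayleigh quotient attains it at a positive semidefinite matrix. This is \eqref{eq:ray}.

Let $S\succ0$. If $\Phi(S)\preceq cS$, then $\Phi^n(I)\preceq c^nS/\lambda_{\min}(S)$, so $\rho\le c$. If $\Phi(S)\succeq cS$, then the Rayleigh quotient of $S$ is at least $c$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:exact}}

Write $F=F(w)$. We have $p_i\omega_i=2w_i/F$, so $H=2G/F$. Since $\omega_i\,a_i^TAa_i=2$ for every row,
\[
\E[ZAZ]=\sum_ip_i\omega_i\,(\omega_i\,a_i^TAa_i)\,a_ia_i^T=2H.
\]
By \eqref{eq:id},
\[
\Phi(A)=A-\frac4F(GA-G)=\Big(1-\frac4F\Big)A.
\]
This proves the identity, and the last part of Lemma~\ref{lem:phi} gives the rate.

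In the inconsistent case, let $r_i=b_i-a_i^Tx^*$. One step maps $\eta$ to $(I-Z)\eta+\omega r_Ja_J$, and the normal equations give $\E[\omega r_Ja_J]=0$. The cross term vanishes, because
\[
\E\big[\omega r_J\,a_J^TA(I-Z)\big]=\E[\omega r_Ja_J^T]\,(A-2I)=0.
\]
The remaining term is $\E[\omega^2r_J^2\,a_J^TAa_J]=2\E[\omega r_J^2]=(1-\rho)f_w(x^*)$. The claim follows by induction on $n$. \qed

\subsection*{Proof of the theorems}

Differentiating the last expression in \eqref{eq:id} gives
\[
\partial F/\partial w_i=1-\|Ba_i\|^2 .
\]
If $w$ minimizes $F$ along its own ray, then $\sum_iw_i\,\partial F/\partial w_i=0$, that is, $\Tr[G(I-B^2)]=0$. By \eqref{eq:id}, the matrix $G(I-B^2)$ equals both $GA-A^2$ and $2GA-GA^2$. For such a $w$ we therefore have
\begin{equation}\tag{A.1}\label{eq:stat}
\Tr(A^2)=\Tr(GA)=F(w),\qquad \Tr(GA^2)=2F(w).
\end{equation}

\subsubsection*{Proof for the optimal rule}

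Let $B\succeq0$ be any matrix with $\|Ba_i\|\le1$ for all $i$, and let $A=I+B$. For each row $a$,
\[
\|Aa\|^2=1+2a^TBa+\|Ba\|^2\le2\,a^TAa.
\]
Maximizing a quadratic in $\omega$, we obtain for every real $\omega$
\begin{equation}\tag{A.2}\label{eq:point}
2\omega\|Aa\|^2-\omega^2(a^TAa)^2\le\frac{\|Aa\|^4}{(a^TAa)^2}\le4 .
\end{equation}
By \eqref{eq:ray}, every rule satisfies $1-\rho\le4/\|I+B\|_F^2$.

Let $w$ minimize $F$. The rule $\mathcal R_w$ has $1-\rho=4/K$, so every matrix $B$ as above has $\|I+B\|_F^2\le K$. The first-order conditions at $w$ give $\|B_wa_i\|\le1$ for all $i$, so $B_w$ is one of these matrices, and \eqref{eq:stat} gives $\|I+B_w\|_F^2=K$. This proves both formulas. It also gives $0<a_i^TB_wa_i\le1$, and hence $1\le\omega_i<2$.

Conversely, consider a rule with rate $\rho_*$, and let $G,B,A$ be the matrices of $w$. By \eqref{eq:ray}, the expectation of the left side of \eqref{eq:point} is at least $K(1-\rho_*)=4$. Both inequalities in \eqref{eq:point} are thus equalities almost surely, which forces $\omega=2/(a_J^TAa_J)$. Consequently $\E[ZAZ]=2H$. Moreover, $A$ maximizes the Rayleigh quotient of $\Phi$, so $\Phi(A)=\rho_*A$. This equation reads
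\[
HB+BH=\frac4KA.
\]
Since $B\succ0$, it has a unique solution, namely $H=2G/K$. The weights $w_i'=Kp_i\omega_i/2$ formed from the rule then satisfy $G_{w'}=G$. Hence $w'$ minimizes $F$, and the rule is $\mathcal R_{w'}$. This proves Theorem~\ref{thm:opt}. \qed

\subsubsection*{Proof of Corollary~\ref{cor}}

Let $p$ attain \eqref{eq:lstar}, and take $w=tp/\lambda_*$ with $t=1+\sqrt{d\lambda_*}$. Then $G_w\succeq tI$, so
\[
K\le\frac t{\lambda_*}+d+\frac d{t-1}=\frac{(1+\sqrt{d\lambda_*})^2}{\lambda_*}.
\]
This is the first inequality. For $1\le\omega\le2$, using $(a^TSa)^2\le\|Sa\|^2$, we have
\[
2\omega\|Sa\|^2-\omega^2(a^TSa)^2\le\omega\big[2\|Sa\|^2-(a^TSa)^2\big]\le2\big[2\|Sa\|^2-(a^TSa)^2\big].
\]
The second inequality follows by comparing, in \eqref{eq:ray}, an optimal rule with the unrelaxed rule that has the same probabilities. The third is \eqref{eq:mean}.

If $\lambda_*=1/d$, then $G_w=2I$ for some $w$. This $w$ minimizes $F$, and $\mathcal R_w$ is unrelaxed. Conversely, suppose that an optimal rule $\mathcal R_w$ is unrelaxed. Every row with $w_i>0$ has $a_i^TBa_i=1$ and $\|Ba_i\|\le1$, so $Ba_i=a_i$. These rows span $\R^d$. Hence $B=I$, $G=2I$ and $\lambda_*=1/d$. \qed

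\subsubsection*{Proof for a prescribed objective}

The number $K_u$ is the minimum of $F$ on the ray through $u$, and it is attained at $w=u/\nu$. By Lemma~\ref{lem:exact}, $\mathcal R_w$ is unbiased for $u$ and has rate $1-4/K_u$. Any rule that is unbiased for $u$ has $H=tG_w$ for some real $t$. Jensen's inequality gives
\[
\E[\omega^2(a_J^TAa_J)^2]\ge(\Tr HA)^2 .
\]
With \eqref{eq:ray} and \eqref{eq:stat}, we obtain $K_u(1-\rho)\le4tK_u-t^2K_u^2\le4$. This proves Theorem~\ref{thm:fixed}. \qed

\subsubsection*{Proof for time-varying rules}

The operators of a schedule need not commute, so their Rayleigh quotients do not control their product. We use instead a weighted geometric mean of Cholesky pivots, known as a generalized power function on the semidefinite cone, and show that no step decreases it by more than the factor $1-4/K_u$.

In this proof we write $K$ for $K_u$. We work in an orthonormal basis where $G_w=\operatorname{diag}(g_k)$ and $A_w=\operatorname{diag}(\alpha_k)$. By \eqref{eq:id} and \eqref{eq:stat},
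\[
1<g_k,\alpha_k\le\Lambda,\qquad g_k(\alpha_k-1)=\alpha_k,\qquad \sum_k\alpha_k^2=K,\qquad\sum_kg_k\alpha_k(\alpha_k-2)=0 .
\]

\begin{lemma}\label{lem:scalar}
Assume $K\ge16\Lambda^4$. Let $\xi_1,\dots,\xi_d>0$ satisfy $\sum_k\alpha_k^2\log(\xi_k/\alpha_k)=0$. Put $\sigma=\sum_kg_k\xi_k$ and $M=\sigma^{-1}\sum_kg_k\xi_k^2$. Then
\[
\sum_k\xi_k^2-M^2\ge K-4.
\]
\end{lemma}

\begin{proof}
Let $\delta_k=\xi_k-\alpha_k$ and $\Delta=\sum_k\alpha_k\delta_k$. The inequality $\log t\le t-1$ gives $\Delta\ge0$. Expanding the squares,
\[
\sum_k\xi_k^2-K=2\Delta+\sum_k\delta_k^2,
\qquad
\sigma(M-2)=2\Delta+\sum_kg_k\delta_k^2 .
\]
Hence $0\le\sigma(M-2)\le\Lambda(\sum_k\xi_k^2-K)$. If $M+2\le\sigma/\Lambda$, it follows that $M^2-4\le\sum_k\xi_k^2-K$, which is the claim.

Suppose now that $M+2>\sigma/\Lambda$. Put $z=K/(2\Lambda^2)$, so that $z\ge8\Lambda^2$ and $z\ge2\sqrt K$. Since $\sigma\ge\Lambda^{-1}\sum_k\alpha_k\xi_k\ge K/\Lambda$, we have $M>2z-2\ge z$. Relabel so that $\xi_1$ is the largest coordinate. As $M$ is a weighted mean of the $\xi_k$, we have $\xi_1\ge M\ge z$.

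If $\xi_k\ge\sqrt K$ for some $k\ge2$, then $\sum_k\xi_k^2-M^2\ge K$. We may thus assume that $\xi_k\le\sqrt K\le\xi_1/2$ for all $k\ge2$. Let $\tau=\sum_{k\ge2}g_k\xi_k$. Then $\xi_1-M\ge\xi_1\tau/(2\sigma)$ and $\sigma\le2\max(\Lambda\xi_1,\tau)$, so
\[
\xi_1^2-M^2\ge\xi_1(\xi_1-M)\ge\min\Big(\frac{\xi_1^2}{4},\ \frac{\xi_1\tau}{4\Lambda}\Big).
\]
The first term is at least $K$. For the second, let $\beta=\alpha_1^2/(K-\alpha_1^2)$. Since $\alpha_1^2\le K/(2z)$, we have $\beta\le1/z$ and $K-\alpha_1^2\ge15K/16$. The weighted arithmetic--geometric mean inequality and the constraint on $\xi$ give
\[
\tau\ge\frac1\Lambda\sum_{k\ge2}\alpha_k^2\,\frac{\xi_k}{\alpha_k}
\ge\frac{K-\alpha_1^2}{\Lambda}\Big(\frac{\xi_1}{\alpha_1}\Big)^{-\beta}
\ge\frac{15K}{16\Lambda}\,\xi_1^{-1/z}.
\]
Finally $\xi_1^{1-1/z}\ge z^{1-1/z}\ge2z/3$, because $z^{1/z}\le e^{1/e}<3/2$. Therefore $\xi_1\tau/(4\Lambda)\ge5zK/(32\Lambda^2)\ge K$.
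\end{proof}

For $C\succ0$, write $C=LL^T$ with $L$ lower triangular with positive diagonal, and define
\[
\Psi(C)=\prod_kL_{kk}^{2\alpha_k^2/K}.
\]
Then $\Psi(I)=1$, and $\Psi(C)\le\|C\|$ because $L_{kk}^2\le C_{kk}$. We claim that for every rule with $H=tG_w$ and every $C\succ0$,
\begin{equation}\tag{A.3}\label{eq:pot}
\Phi(C)\succ0\qquad\text{and}\qquad\Psi(\Phi(C))\ge(1-4/K)\,\Psi(C).
\end{equation}

If $v^T\Phi(C)v=0$ for a unit vector $v$, then $Zv=v$ almost surely. As $Z$ is symmetric with rank at most one, this gives $Z=vv^T$ and $H=vv^T$. This is incompatible with $H=tG_w$, since $d\ge K/\Lambda^2>1$. Hence $\Phi(C)\succ0$, and we may write $\Phi(C)=NN^T$ with $N$ its Cholesky factor.

Let $c=\sqrt{\Psi(\Phi(C))/\Psi(C)}$, and set
\[
U=cA_wN^{-1}L,\qquad Y=cA_wN^{-1}ZL.
\]
The matrix $U$ is lower triangular with diagonal $\xi_k=c\,\alpha_kL_{kk}/N_{kk}$. By the choice of $c$, these numbers satisfy the constraint of Lemma~\ref{lem:scalar}. The matrix $\E[Y]$ is lower triangular with diagonal $tg_k\xi_k$. Since $Y$ has rank at most one, $\Tr(Y^2)=(\Tr Y)^2$. By the definition of $N$,
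\[
\E\|U-Y\|_F^2=c^2\Tr\big(A_wN^{-1}\Phi(C)N^{-T}A_w\big)=c^2K.
\]
Every real square matrix $V$ satisfies $\|V\|_F^2\ge\Tr(V^2)$. Using this and then Jensen's inequality,
\begin{align*}
c^2K&\ge\Tr(U^2)-2\Tr(U\,\E[Y])+\E[(\Tr Y)^2]\\
&\ge\sum_k\xi_k^2-2t\sigma M+t^2\sigma^2
\ \ge\ \sum_k\xi_k^2-M^2\ \ge\ K-4 .
\end{align*}
This proves \eqref{eq:pot}. A schedule with operators $\Phi_1,\Phi_2,\dots$ has $e_n=\|\Phi_1\circ\dots\circ\Phi_n(I)\|$. Applying \eqref{eq:pot} $n$ times proves Theorem~\ref{thm:time}. \qed

\subsubsection*{Proof for Gaussian systems}

Let $W=G_u=X^TX/m$ and $\lambda_\pm=(1\pm\sqrt y)^2$. We use the following classical facts \citep[Chapters 3 and 5]{BS}. The extreme eigenvalues of $W$ converge to $\lambda_\pm$. Its empirical spectral distribution converges to the Marchenko--Pastur law $\mu$, which has mean one. For $\nu<\lambda_-$, the transform $h=\int(\lambda-\nu)^{-1}d\mu$ satisfies $y\nu h^2+(\nu+y-1)h+1=0$.

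\begin{lemma}\label{lem:conc}
If $\varphi$ is continuous near $[\lambda_-,\lambda_+]$, then $\max_i\big|a_i^T\varphi(W)a_i-\int\lambda\varphi(\lambda)\,d\mu\big|\to0$ in probability.
\end{lemma}

\begin{proof}
By invariance of $X$ under left rotations, $X=\sqrt m\,OW^{1/2}$, where $O$ is uniform among $m\times d$ matrices with orthonormal columns and is independent of $W$. Each row $o_i$ of $O$ is distributed as the first $d$ coordinates of a uniform point on the unit sphere of $\R^m$. Given $W$, the variable
\[
\frac1dX_i^T\varphi(W)X_i=\frac md\,o_i^TW\varphi(W)\,o_i
\]
has mean $\frac1d\Tr(W\varphi(W))$, which converges to $\int\lambda\varphi\,d\mu$. As a function on the sphere it has Lipschitz constant at most $2(m/d)\|W\varphi(W)\|$, which is bounded with probability tending to one. By concentration on the sphere, a deviation of fixed size has probability exponentially small in $m$, and a union bound makes the convergence uniform in $i$. The case $\varphi=1$ gives $\|X_i\|^2/d\to1$ uniformly, and we conclude by taking the ratio.
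\end{proof}

For $0<\nu<\lambda_-$, let $v=\int\frac{\lambda}{\lambda-\nu}\,d\mu=1+\nu h$ and $s=\nu v$. The equation for $h$ becomes
\begin{equation}\tag{A.4}\label{eq:param}
s=(v-1)(1-yv),\qquad\text{that is,}\qquad \nu=1+y-yv-1/v .
\end{equation}
The function $v(\nu)$ is continuous and increasing with $v(0)=1$. The right side of the last formula increases from $0$ to $\lambda_-$ on $[1,1/\sqrt y]$. Hence $v$ ranges over $(1,1/\sqrt y)$, and $s$ increases from $0$ to $2/\omega_c-1$. We also have
\begin{equation}\tag{A.5}\label{eq:ints}
\int\frac{\lambda^2}{\lambda-\nu}\,d\mu=1+s,
\qquad
\int\frac{\nu^2\lambda}{(\lambda-\nu)^2}\,d\mu=\nu^2\frac{dv}{d\nu}=\frac{s^2}{1-yv^2}.
\end{equation}

\emph{Part (a).} Here $H=\omega W/\Tr W$, and $\Tr W/d\to1$. Fix $\nu\in(0,\lambda_-)$ and let $A=W(W-\nu I)^{-1}$, which is positive definite with probability tending to one. Since $WA=W+\nu A$,
\[
\Phi(A)=\Big(1-\frac{2\omega\nu}{\Tr W}\Big)A+\omega\sum_ip_i\,(\omega\,a_i^TAa_i-2)\,a_ia_i^T .
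\]
By Lemma~\ref{lem:conc} and \eqref{eq:ints}, $a_i^TAa_i\to1+s$ uniformly in $i$. Lemma~\ref{lem:phi} then shows that, with probability tending to one, $1-\rho(\omega)$ is at least $2\omega\nu/\Tr W$ if $\omega(1+s)<2$, and at most $2\omega\nu/\Tr W$ if $\omega(1+s)>2$.

If $\omega\le\omega_c$, the first case holds for all $\nu<\lambda_-$. Together with \eqref{eq:mean}, this gives the limit $2\omega\lambda_-$. If $\omega>\omega_c$, the limit is $2\omega\nu$ for the unique $\nu$ with $1+s=2/\omega$. It equals $2(2-\omega)/v$. By \eqref{eq:param}, $v$ solves $yv^2-(1+y)v+2/\omega=0$, and it is the smaller root because $v<1/\sqrt y\le(1+y)/(2y)$. Substituting this root gives $R(\omega)$.

\emph{Part (b).} For $\omega=2/(1+s)>\omega_c$ we have $R(\omega)=4/k(v)$, where
\[
k(v)=\frac{1+s}{\nu}=\frac1\nu+v,\qquad k'(v)=1-\frac{1-yv^2}{s^2}.
\]
The function $s^2+yv^2$ is strictly increasing. It equals $y<1$ at $v=1$ and exceeds $1$ at $v=1/\sqrt y$. So $v_*$ is well defined, and $k$ decreases before $v_*$ and increases after it. Since $R$ is continuous and $\omega$ decreases with $v$, the function $R$ is strictly increasing on $(0,\omega_*]$ and strictly decreasing afterwards.

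Let $q=(1-y)/(1+y)$ and $v_0=2/(1+y)\in(1,1/\sqrt y)$. At $v_0$ we have $s=q^2$ and $yv_0^2=1-q^2$, so $s^2+yv_0^2<1$. Thus $v_*>v_0$, and $\omega_*>2/(1+q)=1+y$. The inequalities for $R$ follow by monotonicity.

As $y\to0$, the bounds $(v_*-1)(1-yv_*)\le1$ and $yv_*\le\sqrt y$ show that $v_*$ stays bounded. Its equation then gives $v_*=2+O(y)$, and \eqref{eq:omega} gives $\omega_*=1+y+O(y^2)$.

\emph{Part (c).} Let $\nu_*$ correspond to $v_*$, and let $k_*=k(v_*)=4/R(\omega_*)$. By \eqref{eq:ints}, $F(u/\nu)/d\to k(v)$ for each $\nu\in(0,\lambda_-)$. Hence $K\le K_u\le(k_*+o(1))\,d$.

For the lower bound, take $B=(1-\eps)\nu_*(W-\nu_*I)^{-1}$ with $0<\eps<1$. The second integral in \eqref{eq:ints} equals one at $\nu_*$. By Lemma~\ref{lem:conc}, with probability tending to one, $B\succeq0$ and $\|Ba_i\|\le1$ for all $i$. Theorem~\ref{thm:opt} then gives
\[
\frac Kd\ge\frac{\|I+B\|_F^2}{d}\ge(1-\eps)^2\int\frac{\lambda^2}{(\lambda-\nu_*)^2}\,d\mu-o(1).
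\]
Writing $\lambda^2=\lambda(\lambda-\nu_*)+\nu_*\lambda$ shows that the integral equals $v_*+1/\nu_*=k_*$. Thus $K/d$ and $K_u/d$ both converge to $k_*$, which proves (c).

\emph{Part (d).} Fix $0<\nu_1<\nu_*<\nu_2<\lambda_-$. With probability tending to one, $F(u/\nu_*)$ is smaller than $F(u/\nu_1)$ and $F(u/\nu_2)$. By convexity of $F$ along the ray, the minimizing $\nu$ of Theorem~\ref{thm:fixed} then lies in $(\nu_1,\nu_2)$. Consequently $\Lambda$ is bounded by a constant, and $d\ge4\Lambda^4$, with probability tending to one. Theorem~\ref{thm:time} and the limit $K_u/d\to k_*$ complete the proof of Theorem~\ref{thm:gauss}. \qed

\end{document}
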